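\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\title{A Short Proof of the Link between\\ Commitment and Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Why should Sender need commitment exactly when he needs to randomize? Kamenica and Lin prove that, with finitely many states and actions and generic preferences, cheap talk attains the Bayesian persuasion payoff if and only if some partitional experiment does. We give a short, self-contained proof. The main step splits each posterior into vertices of the polytope of beliefs at which Receiver's response remains optimal. Generically, Sender has no ties at these vertices, and so Receiver cannot be mixing at an optimum. The argument covers every environment that the original proof covers. It also covers generic environments in which Sender's preferences are state-independent.

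\medskip
\noindent\textit{Keywords}: Bayesian persuasion; cheap talk; commitment

\noindent\textit{JEL Codes}: D80, D83
\end{abstract}

\section{Introduction}

Some senders can do without commitment. \citet{KL} identify which ones. With finitely many states and actions and generic preferences, Sender can reach his Bayesian persuasion payoff in a cheap-talk equilibrium if and only if he can reach it by committing to a partition of the states (Theorem~\ref{thm:main}). Under the same assumptions, he gains from commitment whenever all of his best cheap-talk equilibria require him to randomize (Theorem~\ref{thm:cheap}). This paper gives a shorter proof of these results.

The hard step is to show that Receiver does not mix at a persuasion optimum. The original proof imposes a rank condition on all row-submatrices of certain payoff matrices. It records which actions are tied and which states are excluded at a given posterior, compares the dimensions of two null spaces, and verifies that a small perturbation in the resulting direction is feasible and profitable.

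We replace that argument with one observation. The beliefs at which a given mixed action is optimal for Receiver form a polytope. Sender can split the posterior into vertices of this polytope without changing Receiver's behavior or his own payoff. Across all mixed actions there are only finitely many such vertices, and Receiver's preferences alone determine them. A generic Sender therefore strictly ranks the actions at each vertex, and he gains when Receiver stops mixing and takes the one he likes best.

The observation also extends the reach of the argument. Our no-ties condition is weaker than the original rank condition. It holds whenever Sender assigns distinct, state-independent values to the actions, a case for which Kamenica and Lin need a second proof (Corollary~\ref{cor:transparent}).

\subsection*{Illustrative example}

Consider a variant of the prosecutor and judge of \citet{KG}. The defendant is innocent, guilty, or guilty but useful to the prosecutor as an informant. Acquittal pays zero to both players. In the three states, conviction pays $(-1,1,1)$ to the judge and $(1,1,-3)$ to the prosecutor.

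Suppose that a message leads to the belief $(\frac12,\frac14,\frac14)$. Both players are then indifferent. The judge is willing to mix, and the prosecutor gets zero however she breaks the tie. But the judge is indifferent along the whole segment from $(\frac12,\frac12,0)$ to $(\frac12,0,\frac12)$. At these two endpoints, conviction is worth $1$ and $-1$ to the prosecutor. If he splits the belief evenly between them, and the judge convicts only at the first, his conditional payoff rises to $\frac12$. All that matters here is that he is not indifferent at the endpoints.

\subsection*{Related literature}

Cheap talk is due to \citet{CS} and Bayesian persuasion to \citet{KG}. The theorems below are those of \citet{KL}, and we keep their plan of eliminating Receiver's randomization before Sender's. The idea of splitting a belief while preserving Receiver's indifference is also theirs, as are the use of determinants to establish genericity and the arguments behind Propositions~\ref{prop:key} and~\ref{prop:converse}. Our contribution is to carry the split all the way to the vertices, which yields condition (S) and the short proof of Lemma~\ref{lem:pure}. We do not revisit their results on partial commitment or on the share of environments in which commitment is valuable.

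The splitting of beliefs goes back to \citet{AM}. Extreme points of best-response regions are a familiar tool in information design. \citet{BBM} use them to segment markets, and \citet{LM} use them to reduce the set of posteriors that Sender must consider. Here they serve to locate the only ties that need to be excluded.

\citet{ABJS} show that, generically, a Pareto efficient cheap-talk outcome is deterministic. They too rule out simultaneous indifferences. Their benchmark is different, since a persuasion optimum need not be Pareto efficient.

\section{Set-up and definitions}

\subsubsection*{Preferences and beliefs}

The state space $\Omega$ and the action set $A$ are finite, and the common prior $\mu_0$ has full support. Sender (he) and Receiver (she) have utilities $u_S,u_R:A\times\Omega\to[0,1]$. We write $u_i(a)$ for the vector $u_i(a,\cdot)$, so that action $a$ is worth $u_i(a)\cdot\mu$ to player $i$ at belief $\mu$. The pair $(u_S,u_R)$ is an \emph{environment}. A set of environments is \emph{generic} if its complement in $[0,1]^{2|A||\Omega|}$ has Lebesgue measure zero.

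\subsubsection*{Cheap talk, persuasion, and randomization}

Fix a finite message set $M$ with $|M|\ge|A|$.\footnote{This includes the case $|M|>\max\{|\Omega|,|A|\}$ studied by Kamenica and Lin, whose terminology we adopt.} A \emph{profile} consists of strategies $\sigma:\Omega\to\Delta M$ and $\rho:M\to\Delta A$, and gives player $i$
\[
U_i(\sigma,\rho)=\sum_{\omega,m,a}\mu_0(\omega)\,\sigma(m|\omega)\,\rho(a|m)\,u_i(a,\omega).
\]
It is a \emph{persuasion profile} if $\rho$ is a best response to $\sigma$. It is a \emph{cheap-talk equilibrium} if, in addition, $\sigma$ is a best response to $\rho$. It is \emph{partitional} if $\sigma$ sends a single message in each state.

The \emph{persuasion payoff} is the largest $U_S$ among persuasion profiles, and those that attain it are \emph{optimal}. \emph{Commitment is valuable} if no cheap-talk equilibrium is optimal. \emph{Committed Sender values randomization} if no partitional persuasion profile is optimal. \emph{Cheap-talk Sender values randomization} if some cheap-talk equilibrium pays him more than every partitional one.\footnote{Each of these classes of profiles is compact. Each is also nonempty, since Sender can send a constant message and Receiver can always take an action that is best at the prior. So $U_S$ has a maximum on each class.}

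\subsubsection*{Ties and genericity}

For nonempty $D\subseteq A$, let $P_D$ be the set of beliefs at which every action in $D$ is optimal for Receiver. This is a polytope, possibly empty, that depends only on $u_R$. We use one condition for each player.
\begin{itemize}
\item[(S)] If $a\ne b$, then $u_S(a)\cdot\nu\ne u_S(b)\cdot\nu$ at every vertex $\nu$ of $\Delta\Omega$ and at every vertex $\nu$ of each $P_D$ with $a,b\in D$.
\item[(R)] For each nonempty $E\subseteq\Omega$, Receiver has a unique optimal action at $\mu_0(\cdot|E)$.
\end{itemize}
Each condition excludes a player's ties at finitely many beliefs, and those beliefs do not depend on that player's own utility. Lemma~\ref{lem:generic} shows that the environments satisfying both conditions are generic and contain an open dense set.

Condition (R) is Kamenica and Lin's \emph{partitional-unique-response}. Condition (S) is implied by their rank condition, \emph{scant-indifferences} (Appendix~\ref{app:generic}).

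\section{Value of commitment and randomization under commitment}

We first compare cheap talk with commitment to a partition. The statement includes both Theorem~1 of \citet{KL} and its extension, their Theorem~1$'$.

\begin{thm}\label{thm:main}
Under \textup{(S)} and \textup{(R)}, and hence generically, the following are equivalent:
\begin{enumerate}
\item[(i)] commitment is valuable;
\item[(ii)] committed Sender values randomization;
\item[(iii)] every optimal persuasion profile sends, with positive probability, a message after which Receiver has two or more optimal actions.
\end{enumerate}
\end{thm}

The proofs are in the Appendix. For one direction, suppose that a partition is optimal. By (R), Receiver's incentives are strict, so a committed Sender could shift a little probability toward any cheap-talk deviation without changing her responses. Since the partition is optimal, no such deviation is profitable. We discuss the other direction in the next section.

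\section{Value of commitment and randomization in cheap talk}

The second result, Theorem~2 of \citet{KL}, requires only (S). Note that (S) does not involve the prior.

\begin{thm}\label{thm:cheap}
Under \textup{(S)}, and hence generically, a cheap-talk Sender who values randomization also gains from commitment.
\end{thm}

This theorem and the remaining direction of Theorem~\ref{thm:main} follow from one fact: if some cheap-talk equilibrium is optimal, then so is a partitional one (Proposition~\ref{prop:key}). Receiver does not mix at an optimum, because Sender has no ties at the vertices of the polytopes $P_D$. Once messages that lead to the same action are merged, Sender does not mix either, because he has no ties at the vertices of the simplex.

Finally, suppose that $u_S(a,\omega)=v(a)$ for all $\omega$, as in \citet{LR}. If $v$ is one-to-one, Sender has no ties at any belief, so (S) holds. Almost every $v$ is one-to-one, and almost every $u_R$ satisfies (R) by the proof of Lemma~\ref{lem:generic}. This gives Theorems~4 and~5 of \citet{KL}.

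\begin{cor}\label{cor:transparent}
When Sender's preferences are state-independent, the conclusions of Theorems~\ref{thm:main} and~\ref{thm:cheap} hold for almost every $(v,u_R)$.
\end{cor}

\appendix
\section{Appendix}

\subsection{Notation and terminology}

Given $\sigma$, let $p_m$ be the probability of message $m$. Call $m$ \emph{sent} if $p_m>0$, and let $\mu_m$ be the resulting posterior. Let $D_m$ be the support of $\rho(\cdot|m)$. Then $(\sigma,\rho)$ is a persuasion profile exactly when $\mu_m\in P_{D_m}$ for every sent $m$. Receiver is \emph{pure on path} if $|D_m|=1$ for every sent $m$.

When she is pure on path, Sender can \emph{merge} messages, as in the revelation principle: for each action $a$ that is taken, he picks one of the sent messages leading to $a$ and sends it in place of all of them. Merging changes neither $\rho$ nor the payoffs. It turns a persuasion profile into a persuasion profile, because each $P_{\{a\}}$ is convex. It leaves at most $|A|\le|M|$ sent messages.

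We use three textbook facts. A polytope is the convex hull of its vertices. At a vertex of a polytope in $\mathbb R^n$, some $n$ linearly independent defining constraints bind. The zero set of a nonzero real polynomial is closed and has Lebesgue measure zero.

\subsection{Generic environments}\label{app:generic}

\begin{lem}\label{lem:generic}
Conditions \textup{(S)} and \textup{(R)} hold outside a closed set of measure zero.
\end{lem}

\begin{proof}
It suffices to find finitely many nonzero polynomials in $(u_S,u_R)$ such that one of them vanishes whenever a condition fails. For (R), take $\sum_{\omega\in E}\mu_0(\omega)[u_R(a,\omega)-u_R(b,\omega)]$, with $E\ne\emptyset$ and $a\ne b$.

Suppose (S) fails at $a,b,\nu$, and let $n=|\Omega|$. Apart from $\sum_\omega\mu(\omega)=1$, each constraint defining the relevant polytope compares $r\cdot\mu$ with zero, where $r$ is a coordinate vector or one of the vectors $u_R(c)-u_R(a)$, $c\ne a$. Since $\nu$ is a vertex, some $n-1$ linearly independent vectors $r_1,\dots,r_{n-1}$ from this list are orthogonal to $\nu$. So is $u_S(b)-u_S(a)$. Hence
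\begin{equation}\label{eq:det}
\det\bigl[r_1,\dots,r_{n-1},\,u_S(b)-u_S(a)\bigr]=0.
\end{equation}
The left side is one of finitely many polynomials in $(u_S,u_R)$, indexed by $a$, $b$, and the choice of entries from the list. It is not the zero polynomial, because changing $u_S(b)$ alone can move the last vector out of the span of the others.
\end{proof}

For comparison, scant-indifferences requires that, for each $a$, every matrix whose rows are selected from the coordinate vectors and the vectors $u_i(c)-u_i(a)$, with $i\in\{S,R\}$ and $c\ne a$, have full rank. This rules out \eqref{eq:det}, so it implies (S).

\subsection{Key Proposition}

\begin{prop}\label{prop:key}
Under \textup{(S)}, if some cheap-talk equilibrium is optimal, then some partitional cheap-talk equilibrium is optimal.
\end{prop}

We begin with Receiver.

\begin{lem}\label{lem:pure}
Under \textup{(S)}, Receiver is pure on path in every optimal persuasion profile.
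\end{lem}

\begin{proof}
Let $(\sigma,\rho)$ be optimal. For each sent $m$, write $\mu_m=\sum_\nu\lambda_m(\nu)\,\nu$ as a convex combination of vertices of $P_{D_m}$. Whenever Sender sends $m$ in state $\omega$, let him attach the label $\nu$ with probability $\lambda_m(\nu)\nu(\omega)/\mu_m(\omega)$. The message $(m,\nu)$ then has probability $p_m\lambda_m(\nu)$ and posterior $\nu$. After this message, let Receiver take the action in $D_m$ that is best for Sender at $\nu$. She is best responding, since $\nu\in P_{D_m}$.

After merging and renaming messages, this is a persuasion profile on $M$. Its payoff to Sender exceeds $U_S(\sigma,\rho)$ by
\[
\sum_{m,\nu}p_m\lambda_m(\nu)\Bigl[\,\max_{a\in D_m}u_S(a)\cdot\nu-\sum_{a\in D_m}\rho(a|m)\,u_S(a)\cdot\nu\Bigr].
\]
Every bracket is nonnegative, and by (S) it is positive whenever $|D_m|\ge2$. Optimality therefore forces $|D_m|=1$ for every sent $m$.
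\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Take an optimal cheap-talk equilibrium. By Lemma~\ref{lem:pure}, we can merge its messages. Receiver's strategy and Sender's payoff are unchanged, so Sender is still best responding, and we again have an optimal cheap-talk equilibrium. Distinct sent messages now lead to distinct actions. By (S) at the vertices of $\Delta\Omega$, Sender strictly ranks these actions in every state. Since every state has positive probability, he sends just one message in each.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The other direction rests on the following proposition, which holds in every environment.

\begin{prop}\label{prop:converse}
If an optimal persuasion profile leaves Receiver with a unique optimal action after each sent message, then some cheap-talk equilibrium is optimal.
\end{prop}

\begin{proof}
Let $(\sigma,\rho)$ be such a profile. Redefine $\rho$ so that every unsent message is treated like one fixed sent message. The profile remains optimal, and Sender now has a best response $\sigma'$ to $\rho$ that uses only messages sent under $\sigma$.

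For small $\varepsilon>0$, the strategy $(1-\varepsilon)\sigma+\varepsilon\sigma'$ sends the same messages as $\sigma$ and induces nearby posteriors. Receiver's choices were strictly optimal, so $\rho$ is still a best response. Optimality of $(\sigma,\rho)$ gives
\[
U_S(\sigma,\rho)\ge(1-\varepsilon)\,U_S(\sigma,\rho)+\varepsilon\,U_S(\sigma',\rho).
\]
Thus $U_S(\sigma,\rho)\ge U_S(\sigma',\rho)$, and $\sigma$ is itself a best response to $\rho$.
\end{proof}

If (i) fails, then (ii) fails by Proposition~\ref{prop:key}. If (ii) fails, then (iii) fails by (R), because every posterior of a partitional profile has the form $\mu_0(\cdot|E)$. If (iii) fails, then (i) fails by Proposition~\ref{prop:converse}. Lemma~\ref{lem:generic} gives genericity. \qed

\subsection{Proof of Theorem~\ref{thm:cheap}}

If commitment is not valuable, Proposition~\ref{prop:key} gives a partitional cheap-talk equilibrium that attains the persuasion payoff. No cheap-talk equilibrium pays Sender more, so cheap-talk Sender does not value randomization. Lemma~\ref{lem:generic} gives genericity. \qed

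\end{document}
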